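# Sharp Local Convergence Conditions for a Newton-Kurchatov-Type Method for Non-Differentiable Equations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a local convergence theorem for the Newton-Kurchatov-type method that contains the theorem of Argyros and George. For a general non-differentiable term subject only to center conditions, we find the optimal convergence radius. We then treat non-differentiability of the form $K|\psi(x)|$, with divided differences formed by the chain rule. The method converges locally if the smooth part has an invertible derivative and an associated positive operator has spectral radius $\rho<1$. For the equations $x-P|x|=0$ with a nonnegative matrix $P$, this condition is also necessary, while the earlier theorem requires $\rho<1/2$ in every norm. If $|\cdot|$ is the scalar absolute value and $\rho<\sqrt2-1$, the worst-case R-linear factor is exactly $\rho/(1+\rho)$.

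**Keywords:** Banach spaces, Convergence radius, Newton-Kurchatov-type method, Non-differentiable equations, Spectral radius

**2020 AMS:** 65J15, 65H10, 47J25, 49M15.

## 1. Introduction

We consider the equation

$$H(x)=F(x)+G(x)=0,\tag{1.1}$$

where $X,Y$ are real Banach spaces, $\Omega\subseteq X$ is open, $F:\Omega\to Y$ is continuously Fréchet differentiable and $G:\Omega\to Y$ is continuous. A divided difference of $G$ at $y\ne z$ is an operator $[y,z;G]\in L(X,Y)$ with $[y,z;G](y-z)=G(y)-G(z)$. Applying Newton's linearization to $F$ and Kurchatov's [2] to $G$ gives the method

$$x_{n+1}=x_n-M(x_{n-1},x_n)^{-1}H(x_n),\qquad M(y,x)=F'(x)+[y,2x-y;G],\tag{1.2}$$

started from $x_{-1}\ne x_0$. If $H(x_n)=0$, the process stops and all later iterates are set equal to $x_n$.

Quadratic convergence of (1.2) is known under Lipschitz conditions on divided differences of orders one and two [4, 5]. Those conditions force $G$ to be differentiable. Hernández-Verón and Rubio [3] proved local convergence to a solution $x^\star$ at which $G$ need not be differentiable, and Argyros and George [1, Theorem 2.3] refined their result. The theorem in [1] gives linear convergence if $p_0+p<1$. Here $p_0$ bounds the relative distance of $M(y,x)$ from a fixed invertible operator, and $p$ bounds the linearization error. Related schemes for non-differentiable equations are studied in [6, 7].

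Our analysis improves on [1] as follows.

(a) We allow an extra term $K|\Lambda(x-x^\star)|$ in $G$, with its natural divided difference. Its norm bound $\kappa$ is counted only once, in the condition $p_0+p+\kappa<1$ (Theorem 2.3). The case $K=0$ contains the theorem of [1].

(b) For general $G$, we find the optimal convergence radius under center conditions alone, for arbitrary continuous nondecreasing majorants (Theorem 2.5). The extremal example also shows that $p_0+p<1$ cannot be relaxed to $p_0+p\le1$.

(c) Suppose that $G$ is smooth apart from a term $K|\psi(x)|$, in the sense of $(B_1)$ below. Then a spectral condition $\rho<1$ suffices (Theorem 2.7). For $x-P|x|=0$ with $P\ge0$ it is also necessary, whereas [1] needs $\rho<1/2$ (Proposition 2.8).

(d) In the setting of (c), with scalar absolute values and $\rho<\sqrt2-1$, the worst-case value of $\limsup\|x_n-x^\star\|^{1/n}$ is $\rho/(1+\rho)$. For $x-P|x|=0$, the factor given by [1] is at least $\rho/(1-\rho)$.

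In finite dimensions the spectral condition is familiar from absolute value equations [9], and it is a case of the smooth dominance discussed in [10]. We have not found it established for (1.2). Other methods converge superlinearly on regular semismooth equations [11, 12]; our results concern (1.2) itself.

Section 2 gives the convergence results and their sharpness, and Section 3 gives examples. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$.

## 2. Local convergence analysis

Let $T$ be a measure space, $E=L^\infty(T;\mathbb R)$ and $E_d=L^\infty(T;\mathbb R^d)$. The symbol $|\cdot|$ denotes the Euclidean norm of $\mathbb R^d$, applied pointwise. A finite $T$ gives vectors with the maximum norm. Let $H(x^\star)=0$ and write

$$G(x)=G_0(x)+K|\psi(x)|,\qquad K\in L(E,Y),\quad \psi:\Omega\to E_d,\quad\psi(x^\star)=0.$$

For $a,b\in\mathbb R^d$ put $\sigma(a,b)=(a+b)/(|a|+|b|)$, with $\sigma(0,0)=0$. Then $|\sigma(a,b)|\le1$ and $\sigma(a,b)\cdot(a-b)=|a|-|b|$. Given divided differences of $G_0$ and $\psi$, we use the chain rule

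$$[y,z;G]u=[y,z;G_0]u+K\big(\sigma(\psi(y),\psi(z))\cdot[y,z;\psi]u\big).\tag{2.1}$$

The choice $K=0$, $\psi=0$ is allowed, and it puts no restriction on $G$ or on its divided differences. Set

$$H_0=F+G_0,\qquad M_0(y,x)=F'(x)+[y,2x-y;G_0].$$

Fix radii $0<r_1\le r_2\le r_3$. Call $(y,x)$ *admissible* if $y\ne x$ and

$$\|x-x^\star\|\le r_1,\qquad\|y-x^\star\|\le r_2,\qquad\|2x-y-x^\star\|\le r_3.$$

The conditions (A) are the following.

$(A_1)$ $\overline B(x^\star,r_3)\subseteq\Omega$, and $M\in L(X,Y)$ is invertible.

$(A_2)$ $\psi(x)=\Lambda(x-x^\star)$ and $[y,z;\psi]=\Lambda$ for some $\Lambda\in L(X,E_d)$. Put $\kappa=\|M^{-1}K\|\,\|\Lambda\|$.

$(A_3)$ $\|M^{-1}(M_0(y,x)-M)\|\le p_0$ for all admissible $(y,x)$.

$(A_4)$ $\|M^{-1}(H_0(x)-M_0(y,x)(x-x^\star))\|\le p\|x-x^\star\|$ for all admissible $(y,x)$.

$(A_5)$ $p_0+p+\kappa<1$ and $(1+2q)r_1\le r_3$, where $q=\dfrac{p+\kappa}{1-p_0}$.

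We begin with Kurchatov's linearization of $|\cdot|$, built from an old point $a$ and a current point $b$, and evaluated at $c$:

$$m(a,b,c)=|b|+\sigma(a,2b-a)\cdot(c-b).$$

This function is even and positively homogeneous of degree one.

**Lemma 2.1.** *(i) For all $a,b,c\in\mathbb R^d$ we have $-|c|\le m(a,b,c)\le\max\{|b|,|c|\}$.*

*(ii) Let $d=1$ and $0<t\le1-1/\sqrt2$. If $|ta|\le1$, $|b|\le1$, $|c|\le t$ and $|ta-b|\le1/(1-t)$, then $-t\le m(a,b,c)\le1-t$.*

*Proof.* The midpoint of $a$ and $2b-a$ is $b$, so $\sigma=\sigma(a,2b-a)$ is a nonnegative multiple of $b$. With $\alpha=|\sigma|\in[0,1]$ we get

$$m(a,b,c)=(1-\alpha)|b|+\sigma\cdot c,$$

and (i) follows. For $d=1$ and $b\ne0$, moreover,

$$\alpha=\frac{|b|}{\max\{|b|,|a-b|\}}.\tag{2.2}$$

For (ii), put $s=1-t\ge t$. Part (i) gives the lower bound, and also the upper bound when $|b|\le s$. By evenness we may therefore assume $s<b\le1$. Then $m(a,b,c)\le b-\alpha(b-t)$, which settles the case $\alpha=1$. Otherwise $\alpha=b/|a-b|$, and it suffices to show that

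$$tb(b-t)\ge(b-s)\,|ta-tb|.$$

If $a>b$, then $|ta-tb|\le1-tb$. Since $t<1/3$,

$$tb(b-t)-(b-s)(1-tb)=(1-b)(1-t-2tb)\ge0.$$

If $a<b$, then $|ta-tb|\le tb+1/s-b$, and

$$tb(b-t)-(b-s)\Big(tb+\frac1s-b\Big)=b\Big[t(1-2t)-s-\frac1s+b+\frac1b\Big]\ge b\Big[t(1-2t)-\frac{t^2}{s}\Big].$$

The last bracket equals $t(2s^2-1)/s\ge0$. $\square$

Next we estimate one step of the method.

**Lemma 2.2.** *Assume (A) and let $(y,x)$ be admissible. Then $M(y,x)$ is invertible, and $x^+=x-M(y,x)^{-1}H(x)$ satisfies $\|x^+-x^\star\|\le q\|x-x^\star\|$.*

*Proof.* By (2.1), $\|M^{-1}(M(y,x)-M)\|\le p_0+\kappa<1$. The Banach lemma [13] gives invertibility. With $e=x-x^\star$ and $u=x^+-x^\star$, the equation $H(x)+M(y,x)(u-e)=0$ reads

$$M_0(y,x)u=-\big(H_0(x)-M_0(y,x)e\big)-K\,m\big(\Lambda(y-x^\star),\Lambda e,\Lambda u\big).$$

Lemma 2.1(i), $(A_3)$ and $(A_4)$ yield

$$(1-p_0)\|u\|\le p\|e\|+\kappa\max\{\|e\|,\|u\|\}.$$

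If $\|u\|>\|e\|$, this gives $1-p_0\le p+\kappa$, contrary to $(A_5)$. Hence the maximum is $\|e\|$, and the claim follows. $\square$

**Theorem 2.3.** *Assume (A). For every admissible $(x_{-1},x_0)$, method (1.2) is well defined, the iterates $x_n$, $n\ge0$, lie in $\overline B(x^\star,r_1)$, and*

$$\|x_{n+1}-x^\star\|\le q\|x_n-x^\star\|,\qquad q<1.$$

*Proof.* Let $(x_{n-1},x_n)$ be admissible. Lemma 2.2 gives $x_{n+1}$ and the estimate. If $H(x_n)=0$, then $x_{n+1}=x_n$, and the estimate forces $x_n=x^\star$. Otherwise $x_{n+1}\ne x_n$, both points lie in $\overline B(x^\star,r_1)$, and

$$\|2x_{n+1}-x_n-x^\star\|\le(1+2q)r_1\le r_3.$$

So $(x_n,x_{n+1})$ is admissible, and induction applies. $\square$

**Remark 2.4.** In [1], $M=F'(x^\star)+[x^\star,\bar x;G]$ with $\|\bar x-x^\star\|=\delta$. Nondecreasing functions $v_0,w_0,v,w$ are assumed to satisfy

$$\begin{aligned}
\|M^{-1}(F'(x)-F'(x^\star))\|&\le v_0(\|x-x^\star\|),\\
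\|M^{-1}([y,z;G]-[x^\star,\bar x;G])\|&\le w_0(\|y-x^\star\|,\|z-\bar x\|),\\
\|M^{-1}(F'(x)-F'(y))\|&\le v(\|x-y\|),\\
\|M^{-1}([y,2x-y;G]-[x^\star,x;G])\|&\le w(\|y-x^\star\|,\|x-y\|).
\end{aligned}\tag{2.3}$$

The starting points satisfy $\|x_0-x^\star\|=\bar r$ and $\|x_{-1}-x_0\|<r-\bar r$, and the ball of radius $r$ lies in $\Omega$. We read that ball as closed.

Take $K=0$, $r_1=\bar r$ and $r_2=r_3=r$. The starting pair is then admissible. Admissible pairs satisfy $\|x-y\|\le r$, and with $e=x-x^\star$,

$$H(x)-M(y,x)e=\int_0^1\big(F'(x^\star+\theta e)-F'(x)\big)e\,d\theta+\big([x^\star,x;G]-[y,2x-y;G]\big)e.$$

Thus $(A_3)$ and $(A_4)$ hold with

$$p_0=v_0(\bar r)+w_0(r,\delta+r),\qquad p=\int_0^1v(\theta\bar r)\,d\theta+w(r,r).$$

These constants do not exceed those of [1], and condition $(C_9)$ there gives $(1+2q)\bar r\le r$. Hence Theorem 2.3 contains [1, Theorem 2.3].

We now take $K=0$ and dispense with the last two inequalities in (2.3). Suppose that $A\in L(X,Y)$, that $M=F'(x^\star)+A$ is invertible, and that

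$$\begin{aligned}
\|M^{-1}(F'(x)-F'(x^\star))\|&\le v_0(\|x-x^\star\|),\\
\|M^{-1}([y,z;G]-A)\|&\le w_1(\|y-x^\star\|,\|z-x^\star\|).
\end{aligned}\tag{2.4}$$

Here $v_0$ and $w_1$ are continuous, nonnegative and nondecreasing, with $v_0(0)=0$. Under (2.3) one can take $w_1(s,t)=w_0(s,\delta+t)$. Put $\hat w(s,t)=\min\{w_1(s,t),w_1(t,s)\}$ and

$$V(r)=\int_0^rv_0(t)\,dt,\qquad W(r)=\inf\sum_i\hat w(t_{i-1},t_i)(t_i-t_{i-1}).$$

The infimum is over all partitions $0=t_0<\dots<t_N=r$, and $W(0)=0$. Finally, let

$$\varphi(r)=2v_0(r)+2w_1(r,3r)+\frac{V(r)+W(r)}{r},\qquad r^\star=\sup\{r>0:\varphi(r)<1\},$$

with $r^\star=0$ if the set is empty.

**Theorem 2.5.** *(a) Assume (2.4), $0<r<r^\star$ and $\overline B(x^\star,3r)\subseteq\Omega$. Then (1.2) converges Q-linearly to $x^\star$ for all distinct $x_{-1},x_0\in\overline B(x^\star,r)$.*

*(b) Let $r>r^\star$. On $\mathbb R^2$ with the maximum norm there are $F$, $G$ and divided differences satisfying (2.4), and starting points at distance $r$ from $x^\star$, for which (1.2) breaks down or has period four.*

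*Proof.* Scaling a partition shows that $W(r)/r$ is nondecreasing. The same holds for $V(r)/r$, and hence for $\varphi$. Adding a point to a partition gives

$$0\le W(t)-W(s)\le\hat w(s,t)(t-s)\qquad(0\le s\le t).\tag{2.5}$$

(a) Let $e=x-x^\star$. Integrate $F'$ along the segment from $x^\star$ to $x$, and telescope $G$ along partitions of that segment. This gives

$$\|M^{-1}(H(x)-Me)\|\le V(\|e\|)+W(\|e\|).$$

Therefore (A) holds with $r_1=r_2=r$, $r_3=3r$ and

$$p_0=v_0(r)+w_1(r,3r),\qquad p=p_0+\frac{V(r)+W(r)}r.$$

Indeed, $p_0+p=\varphi(r)<1$. Theorem 2.3 applies.

(b) For $0<\varepsilon<r/4$, let $\varphi_\varepsilon$ be $\varphi(r)$ with $v_0(r),V(r)$ replaced by $v_0(r-3\varepsilon),V(r-3\varepsilon)$. If $v_0(r)=0$, then $\varphi_\varepsilon=\varphi(r)\ge1$. If $v_0(r)>0$, then $V(t)/t$ is strictly increasing near $r$, so $\varphi(r)>1$. In both cases we can fix $\varepsilon$ with $\varphi_\varepsilon\ge1$. Put $\theta=1/\varphi_\varepsilon$.

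Let $x^\star=0$, $J(a,b)=(-b,a)$, $u_n=J^n(1,1)$ and $z_n=2u_n-u_{n-1}$. The eight points $u_n,z_n$ are distinct and have odd integer coordinates. As $c$ runs over them, the balls $B(rc,r)$ are disjoint and do not contain $0$. Put $h_c(x)=\max\{0,r-\|x-rc\|\}$, so that $h_c(x)\le\|x\|$, and define

$$G(x)=-\theta\sum_{n=0}^3\Big(W(h_{u_n}(x))\,u_{n+1}+W(h_{z_n}(x))\,u_n\Big).$$

We claim that $\|G(y)-G(z)\|\le w_1(\|y\|,\|z\|)\|y-z\|$. If at most one of the balls meets $\{y,z\}$, this follows from (2.5). If $y,z$ lie in different balls, with centers $rc,rc'$, use (2.5) with $s=0$ together with $h_c(y)+h_{c'}(z)\le\|y-z\|$.

By the Hahn–Banach theorem there are divided differences of rank at most one with $\|[y,z;G]\|\le w_1(\|y\|,\|z\|)$. At the four pairs $(ru_{n-1},rz_n)$ we use instead the operators $D_n$ defined by

$$D_n(u_n-u_{n-1})=0,\qquad D_n(u_{n+1}-u_n)=-2\theta w_1(r,3r)\,u_{n+1}.$$

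They are divided differences because $G(ru_{n-1})=G(rz_n)$. The two arguments have length $2$ and lie on different coordinate axes, so $\|D_n\|=\theta w_1(r,3r)$. This respects the required bound, since $\|u_{n-1}\|=1$ and $\|z_n\|=3$.

Let $x^{(1)}$ denote the first coordinate of $x$. Convolve

$$\max\big\{0,\ \min\{r-\varepsilon-\|x-ru_0\|,\ 2r-3\varepsilon-x^{(1)}\}\big\}$$

with an even mollifier supported in $B(0,\varepsilon/2)$. The result $h$ is smooth, nonnegative, 1-Lipschitz and supported in $B(ru_0,r)$. Near $ru_0$ it equals $2r-3\varepsilon-x^{(1)}$. Define

$$F(x)=x-\theta\sum_{n=0}^3V(h(J^{-n}x))\,u_{n+1}.$$

The summands have disjoint supports and $h(x)\le\|x\|$. Hence $F'(0)=I$ and $\|F'(x)-I\|\le v_0(\|x\|)$, so (2.4) holds with $A=0$.

For $x_n=ru_n$ we have $H(x_n)\ne0$ and

$$H(x_n)+M(x_{n-1},x_n)(x_{n+1}-x_n)=r(1-\theta\varphi_\varepsilon)u_{n+1}=0.$$

Thus either some $M(x_{n-1},x_n)$ is singular, or (1.2) follows this cycle. $\square$

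**Remark 2.6.** For $v_0(t)=\ell_0t$ and $w_1(s,t)=c+\ell(s+t)$ with $c<1/3$, the optimal radius is

$$r^\star=\frac{2(1-3c)}{5\ell_0+18\ell}.$$

When $G=0$, part (a) is a bound of the type obtained for Newton's method by Wang and Li [8]. Optimality refers to the class (2.4); further information, such as $v$ and $w$, can give a larger radius through Theorem 2.3.

For $v_0=0$ and $w_1=1/3$, the example in (b) has a four-cycle. It satisfies (2.3) with $\bar x=(\delta,0)$, $v=v_0=0$, $w_0=1/3$ and $w=2/3$, so that $p_0+p=1$. The strict inequality in [1] is therefore needed for general $G$.

For operators whose non-differentiability is carried by $K|\psi|$, the norm condition can be replaced by a spectral one. Here $\psi$ may be nonlinear. The conditions (B) are the following.

$(B_1)$ As $y,z\to x^\star$ with $y\ne z$, we have $[y,z;G_0]\to A$ and $[y,z;\psi]\to\Lambda$ in operator norm. The operator $M=F'(x^\star)+A$ is invertible.

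$(B_2)$ There is a positive operator $P\in L(E)$ with spectral radius $\rho<1$ such that $|\Lambda M^{-1}Kf|\le P|f|$ for all $f\in E$.

If $T$ is finite and $d=1$, one takes for $P$ the entrywise absolute value of the matrix $\Lambda M^{-1}K$.

**Theorem 2.7.** *Assume (B). Put $\tau=\rho/(1+\rho)$ if $d=1$ and $\rho<\sqrt2-1$, and $\tau=\rho$ otherwise. For every $t\in(\tau,1)$ there are $C,r>0$ such that, for all distinct $x_{-1},x_0\in B(x^\star,r)$, method (1.2) is well defined and*

$$\|x_n-x^\star\|\le Ct^n\max\{\|x_{-1}-x^\star\|,\|x_0-x^\star\|\}.$$

*Proof.* In the first case we may assume $t\le1-1/\sqrt2$, and we put $\gamma=1-t$ and $\beta=t/(1-t)$. In the second case put $\gamma=\beta=1$. Then $\rho\gamma<t$ and $0<\beta\le1$. By Lemma 2.1,

$$|ta|\le1,\ \ |b|\le1,\ \ |c|\le t,\ \ |ta-b|\le1+\beta\quad\Longrightarrow\quad-\beta\gamma\le m(a,b,c)\le\gamma.\tag{2.6}$$

Choose $k\in(\rho,1)$ with $\theta=k\gamma/t<1$. Put $\varepsilon=(1-\theta)/4$, and fix $\nu>0$ with $\nu<1-k$ and $\nu\le\varepsilon t^2/2$.

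*Step 1: normalization.* The function $\chi=\sum_{j\ge0}k^{-j}P^j1\in E$ satisfies $\chi\ge1$ and $P\chi\le k\chi$. Replace $\psi$ by $\psi/\chi$ and $K$ by $f\mapsto K(\chi f)$. This changes neither $G$ nor (2.1). Afterwards $S=-M^{-1}K$ satisfies $\|\Lambda S\|\le k$.

Choose $\eta>0$ with $\eta\|S\|\le k$, and give $X$ the equivalent norm $\max\{\|\Lambda u\|,\eta\|u\|\}$. In this norm,

$$\|\Lambda\|\le1,\qquad\|S\|\le k.$$

*Step 2: one iteration as a fixed point problem.* For $y\ne x$ near $x^\star$, set

$$e=x-x^\star,\quad\Delta=\max\{\|y-x^\star\|,\|e\|\},\quad a=\psi(y),\quad b=\tfrac12\big(\psi(y)+\psi(2x-y)\big),$$

$$\Phi(u)=u-M^{-1}\big(H(x)+M(y,x)(u-e)\big).$$

By $(B_1)$, as $\Delta\to0$ we have $H_0(x)=Me+o(\Delta)$ and $M_0(y,x)\to M$. Also $a=\Lambda(y-x^\star)+o(\Delta)$, and both $\psi(x)$ and $b$ equal $\Lambda e+o(\Delta)$.

The multiplier in (2.1) for $[y,2x-y;G]$ is exactly $\sigma(a,2b-a)$, and its modulus is at most one. Hence there is $\Delta_0>0$ such that, for $\Delta\le\Delta_0$ and all $u\in X$, we have $2x-y\in\Omega$ and

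$$\begin{gathered}
\|a-\Lambda(y-x^\star)\|\le\nu\Delta,\qquad\|b-\Lambda e\|\le\nu\Delta,\\
\|\Phi(u)-S\,m(a,b,\Lambda u)\|\le\nu(\Delta+\|u\|),\\
\|I-M^{-1}M(y,x)\|\le k+\nu<1.
\end{gathered}\tag{2.7}$$

So $M(y,x)$ is invertible, and $\Phi$ is a contraction whose fixed point is $x^+-x^\star$.

A zero $x$ of $H$ satisfies $e=S|\Lambda e|+o(\|e\|)$. Since $k<1$, we may shrink $\Delta_0$ so that $x^\star$ is the only zero in $\overline B(x^\star,\Delta_0)$.

*Step 3: an invariant set.* Let $Q=\{f\in E:-\beta\le f\le1\}$, and let $U$ be the closure of

$$\frac\gamma t\,S(Q)+\overline B(0,\varepsilon).$$

Then $\overline B(0,\varepsilon)\subseteq U$, and for $u,u'\in U$,

$$\|u\|\le\theta+\varepsilon\le1,\qquad\|u-u'\|\le\theta(1+\beta)+2\varepsilon.$$

We claim that, for $0<\lambda\le t\Delta_0$,

$$t(y-x^\star)\in\lambda U,\quad x-x^\star\in\lambda U\quad\Longrightarrow\quad x^+-x^\star\in t\lambda U.\tag{2.8}$$

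The hypothesis gives $\Delta\le\lambda/t\le\Delta_0$ and $\nu\Delta\le\varepsilon\lambda$. By (2.7),

$$\|ta\|,\ \|b\|\le\lambda(\theta+2\varepsilon)\le\lambda,\qquad\|ta-b\|\le\lambda\big(\theta(1+\beta)+4\varepsilon\big)\le\lambda(1+\beta).$$

Let $u\in t\lambda U$, so that $\|\Lambda u\|\le t\lambda$. Applying (2.6) pointwise and using homogeneity, we get $m(a,b,\Lambda u)\in\lambda\gamma Q$. Moreover,

$$\nu(\Delta+\|u\|)\le2\nu\lambda/t\le\varepsilon t\lambda.$$

Thus $\Phi(u)\in t\lambda U$. The contraction $\Phi$ maps the closed set $t\lambda U$ into itself, so its fixed point lies there. This proves (2.8).

*Step 4: induction.* Put $\lambda_0=\varepsilon^{-1}\max\{\|x_{-1}-x^\star\|,\|x_0-x^\star\|\}$, and choose $r$ so small that $\lambda_0\le t\Delta_0$. Both $t(x_{-1}-x^\star)$ and $x_0-x^\star$ lie in $\lambda_0U$. By (2.8), both $t(x_{n-1}-x^\star)$ and $x_n-x^\star$ lie in $t^n\lambda_0U$ as long as the process runs. By Step 2, it can stop only at $x^\star$. Therefore $\|x_n-x^\star\|\le t^n\lambda_0$. Returning to the original norm changes only the constants. $\square$

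The next result shows that the threshold and the rate are sharp, and compares them with [1].

**Proposition 2.8.** *Let $P$ be a nonnegative $N\times N$ matrix with spectral radius $\rho>0$. Take $F(x)=x$, $G(x)=-P|x|$ and $x^\star=0$, with $\psi(x)=x$ and $d=1$ in (2.1).*

*(a) Method (1.2) converges to $0$ from all sufficiently small distinct starting points if and only if $\rho<1$.*

*(b) If $\rho<1$, there are arbitrarily small starting points for which the Q-linear ratio is exactly $\rho/(1+\rho)$.*

*(c) Suppose that $G$ is treated as a general operator, that is, $G_0=G$ and $K=0$, with the same divided differences. For any norm and any $M$, conditions (A) force $\rho<1/2$ and $q\ge\rho/(1-\rho)$. In particular, this holds under the hypotheses of [1].*

*Proof.* Let $\hat x\ge0$ be a Perron eigenvector, so $P\hat x=\rho\hat x$. For $x=b\hat x$ and $y=a\hat x$ with $b>0$, we have

$$M(y,x)\hat x=(1-\rho\alpha)\hat x,\qquad H(x)=(1-\rho)x,$$

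where $\alpha$ is given by (2.2).

(a) Sufficiency is Theorem 2.7. If $\rho\ge1$, take $a=(1+\rho)b$. Then $\alpha=1/\rho$ and $M(y,x)$ is singular. The method breaks down if $\rho>1$, and it stops at the nonzero solution $x$ if $\rho=1$.

(b) Put $t=\rho/(1+\rho)<1/2$ and $a=b/t$. Then $\alpha=t/(1-t)=\rho$, and

$$x^+=\Big(1-\frac{1-\rho}{1-\rho^2}\Big)x=tx.$$

Hence $x_n=bt^n\hat x$ is an orbit.

(c) All pairs used below are admissible when $a$ and $b$ are small. For $a=0$ we have $\alpha=1$, and $(A_3)$ gives

$$(1-p_0)\|\hat x\|\le|1-\rho|\,\|M^{-1}\hat x\|.$$

Next, $H(x)-M(y,x)x=-\rho(1-\alpha)x$, and $\alpha\to0$ as $b/a\to0$. So $(A_4)$ gives $\rho\|M^{-1}\hat x\|\le p\|\hat x\|$. Consequently $q=p/(1-p_0)\ge\rho/|1-\rho|$, and $q<1$ forces $\rho<1/2$. $\square$

Theorem 2.7 applies to Hammerstein operators with an arbitrary pattern of corners. Let $T$ have finite measure, $L\in L(X,E)$, and $\mathcal K\in L(L^s(T),Y)$ with $1\le s<\infty$. Let

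$$G(x)=\mathcal K\,g(\cdot,Lx),\qquad g(\zeta,\xi)=\int_0^\xi\dot g(\zeta,\eta)\,d\eta,$$

where $\dot g$ is bounded and measurable, and has one-sided limits in its second variable at every point.

Write $g[a,b]$ for the pointwise difference quotient, interpreted at $a=b$ as the mean of the one-sided derivatives. We use $[y,z;G]u=\mathcal K(g[Ly,Lz]\,Lu)$. Let $g_\pm$ be the one-sided limits of $\dot g$ at $\xi^\star=Lx^\star$, and put

$$\bar g=\tfrac12(g_++g_-),\qquad j=\tfrac12(g_+-g_-).$$

**Corollary 2.9.** *Suppose that $M=F'(x^\star)+\mathcal K(\bar g\,L\,\cdot)$ is invertible. Suppose also that $|LM^{-1}\mathcal K(jf)|\le P|f|$ for all $f\in E$, where $P\in L(E)$ is positive with spectral radius $\rho<1$. Then the conclusion of Theorem 2.7 holds with $d=1$.*

*Proof.* Put $g_0(\zeta,\xi)=g(\zeta,\xi)-j(\zeta)|\xi-\xi^\star(\zeta)|$, and define

$$G_0(x)=\mathcal Kg_0(\cdot,Lx),\qquad\psi(x)=L(x-x^\star),\qquad Kf=\mathcal K(jf).$$

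Since $g[a,b]=g_0[a,b]+j\,\sigma(a-\xi^\star,b-\xi^\star)$, the divided difference has the form (2.1).

Both one-sided limits of $\dot g_0$ at $\xi^\star$ equal $\bar g$. Hence $g_0[a,b]\to\bar g$ pointwise as $a,b\to\xi^\star$. By dominated convergence,

$$\|[y,z;G_0]-\mathcal K(\bar g\,L\,\cdot)\|\le\|\mathcal K\|\,\|L\|\,\big\|g_0[Ly,Lz]-\bar g\big\|_{L^s}\to0$$

as $y,z\to x^\star$. So (B) holds. $\square$

## 3. Numerical examples

All values below follow from exact calculation.

**Example 3.1.** On $\Omega=(-1,1)^3$ with the maximum norm, take the smooth test operator of [1] together with a kink:

$$F(x)=\Big(e^{x_1}-1,\ \tfrac{e-1}2x_2^2+x_2,\ x_3\Big)^T,\qquad G(x)=-P|x|.$$

Here $P\ge0$ has all row sums equal to $\rho<1$, and $x^\star=0$. For $M=I$, $r_1=r_2=r$ and $r_3=3r$, we may take $p_0=(e-1)r$, $p=er/2$ and $\kappa=\rho$. Theorem 2.3 gives convergence from all distinct starting points in $\overline B(0,r)$ whenever $r<2(1-\rho)/(3e-2)$.

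Since $F'(0)=I$, the proof of Proposition 2.8(c) remains valid on letting $a,b\to0$. We obtain the following comparison.

| $\rho$ | Factor $q$ in [1] | Factor $\tau$ in Theorem 2.7 | A radius from Theorem 2.3 |
|---|---|---|---|
| $1/3$ | at least $1/2$ | $1/4$ | $0.216$ |
| $2/5$ | at least $2/3$ | $2/7$ | $0.194$ |
| $3/5$ | not applicable | $3/5$ | $0.129$ |
| $9/10$ | not applicable | $9/10$ | $0.032$ |

**Example 3.2.** Consider

$$-x''+g(\zeta,x)=f\ \text{ on }(0,1),\qquad x(0)=x(1)=0,$$

with $g$ as in Corollary 2.9, $0\le\dot g\le\ell$ and $\ell>0$. Take $X=H^2\cap H_0^1$, $Y=L^2$, $F(x)=-x''-f$, $\mathcal K=I$, and let $L$ be the inclusion of $X$ in $L^\infty$.

The operator $M=-d^2/d\zeta^2+\bar g$ has a positive inverse, and $|j|\le\bar g$. We may therefore take $Ph=M^{-1}(\bar gh)$. The function $\chi=1+\zeta(1-\zeta)/2$ satisfies $1\le\chi\le9/8$ and

$$-\chi''+\bar g\chi\ge\Big(1+\frac8{9\ell}\Big)\bar g\chi.$$

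The maximum principle gives $P\chi\le\frac{9\ell}{9\ell+8}\chi$, so $\rho<1$. Hence (1.2) converges locally, however large the jumps of $\dot g$ are.

**Example 3.3.** Some restriction on $\rho$ is needed for the factor $\rho/(1+\rho)$. In Proposition 2.8 take

$$P=\frac1{33}\begin{pmatrix}26&4\\4&26\end{pmatrix},\qquad x_{-1}=(12,8)^T,\qquad x_0=(4,6)^T.$$

For $x_1=(3,2)^T$ we find $m(x_{-1},x_0,x_1)=(7/2,2)^T$ and $Pm=x_1$. By symmetry and homogeneity, each step swaps the coordinates and halves them.

The factor is $1/2$, although $\rho=10/11$ and $\rho/(1+\rho)=10/21$. For $\sqrt2-1\le\rho<1$, our results place the worst-case factor between $\rho/(1+\rho)$ and $\rho$; we do not determine it.

**Example 3.4.** Condition $(B_2)$ cannot be replaced by nonsingularity of all generalized Jacobians. Let $F(x)=B_1x$ and $G(x)=-B_2|x|$ on $\mathbb R^3$, where

$$B_1=\begin{pmatrix}0&2&-6\\-6&0&2\\2&-6&0\end{pmatrix},\qquad B_2=\begin{pmatrix}3&0&-6\\-6&3&0\\0&-6&3\end{pmatrix}.$$

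For a diagonal sign matrix $D$ with zero, one, two or three negative entries, $\det(B_1-B_2D)$ equals $-19$, $-37$, $-19$ or $-1477$, respectively. The determinant is affine in each diagonal entry. So $B_1-B_2D$ is invertible for every diagonal $D$ with entries in $[-1,1]$.

Now take

$$x_{-1}=(0,3,-6)^T,\qquad x_0=(3,-6,0)^T,\qquad x_1=(-6,0,3)^T.$$

Then $m(x_{-1},x_0,x_1)=(-6,2,0)^T$ and $B_1x_1=B_2m=(-18,42,-12)^T$. Thus $x_1$ is the next iterate, and by cyclic symmetry the orbit has period three. By homogeneity, such cycles occur arbitrarily close to the solution $0$.
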